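\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\ones}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\OPT}{OPT}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of Model-Free Coordination in Resource Sharing Networks under Shortage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study saturated agents that compete for a resource through an unknown M-matrix. Anti-windup controllers are known whose equilibria minimize the largest deviation, or a weighted sum of deviations, with no model of the network. We ask what can be achieved for other costs. For disturbances that represent a shortage, and for every absolute norm, we determine the best worst-case ratio between equilibrium cost and optimal cost over all time-invariant controllers. It is attained by local PI controllers with static anti-windup. No deterministic causal controller does better if its input must settle under convergent disturbances. On column diagonally dominant networks, the ratio is one exactly when the unit ball is the sum of a box and a 1-norm ball, and for the Euclidean norm it is asymptotic to $n^{1/4}/\sqrt2$. For symmetric norms on these networks, one broadcast scalar suffices to attain the optimal ratio with global convergence. Without the shortage assumption, coordination improves on decentralized control by a factor of at most about two for such norms and networks.
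\end{abstract}

\section{Introduction}
In this paper we ask which notions of fairness a controller can enforce in a network that it does not know. The plant is the resource sharing model of Agner, Kergus, Rantzer, Tarbouriech and Zaccarian \cite{fair},
\begin{equation}\label{eq:plant}
\dot x=-x+B\sat(u)+w .
\end{equation}
In the district heating interpretation, $x_i$ is the temperature deviation of building $i$, $\sat(u_i)$ is its valve position and $w$ is the effect of the weather. The M-matrix $B$ expresses that opening one valve takes heat from the other buildings. In cold weather the deviations cannot all be zero, and the controller decides how they are distributed.

Two optimality results are known for controllers that do not use $B$. In \cite{fair}, PI controllers coupled by a rank-one anti-windup signal are shown to have an equilibrium minimizing $\norm{x}_\infty$, under conditions on $w$. In \cite{dec}, PI controllers with diagonal anti-windup are shown to minimize a weighted 1-norm, for weights that make $B$ column diagonally dominant. Both results are extended to nonlinear interconnections in \cite{cap}. As \cite{dec,cap} point out, this analysis does not provide a design for a cost chosen in advance. The two costs are also extremes: one may cool every building in order to help one of them, and the other may leave a few buildings with the entire deficit. An operator could well prefer the Euclidean norm, or the mean deviation of the worst ten percent. The controller of \cite{bauso} handles a quadratic cost, but it requires $B$.

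We therefore fix a norm and ask how close to its minimum one controller can be guaranteed to come on all networks of a class. Measuring the cost of missing model information by a worst-case ratio is an idea from \cite{langbort,farokhi}, which treat unconstrained linear quadratic control. Conditions for exact steady-state optimality under parametric uncertainty appear in \cite{oss}. Extremum seeking and related methods \cite{krstic,he} avoid a model by continually perturbing the input, whereas our concern is controllers that come to rest.

Our contributions are as follows. The first four assume a shortage, meaning that no agent is above its reference when all valves are closed.
\begin{enumerate}[(1)]
\item For every absolute norm, the best ratio that can be guaranteed at equilibrium is the largest value of $n$ explicit convex programs. Their solutions are the columns of an anti-windup matrix that attains it (Theorem~\ref{thm:main}). Nonlinear or centralized controllers cannot do better.
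\item On the class of all M-matrices, the rank-one anti-windup matrix of \cite{fair} gives the best ratio for every symmetric norm, and only weighted $\infty$-norms can be minimized exactly. On column diagonally dominant matrices, the norms that can be minimized exactly are those whose unit ball is a box plus a 1-norm ball (Theorems~\ref{thm:rank} and~\ref{thm:exact}). The $\infty$-norm and the 1-norm are the two ends of this family.
\item On column diagonally dominant matrices, the best ratio for the $p$-norm has order $n^{(p-1)/p^2}$, and we find the leading constant (Theorem~\ref{thm:rates}). For $p=2$ it is asymptotic to $n^{1/4}/\sqrt2$, while each of the two known designs can lose a factor $\sqrt n$.
\item Whenever the anti-windup matrix has the form $\alpha I+a\ones^\top$, which covers items (2) and (3), we realize its guarantee with a globally convergent controller that uses one broadcast scalar and tuning rules independent of $B$ (Theorem~\ref{thm:conv}).
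\item For arbitrary disturbances, symmetric norms and column diagonally dominant matrices, decentralized control is optimal up to the factor $n/\lfloor n/2\rfloor$ (Theorem~\ref{thm:two}).
\end{enumerate}
For other anti-windup matrices we make no claim of convergence. The stability conjecture of \cite{fair} is not addressed.

Section~\ref{sec:problem} states the problem and the controller. Section~\ref{sec:eq} bounds the cost of its equilibria, and Section~\ref{sec:opt} proves that the bound is optimal and evaluates it. Convergence is treated in Section~\ref{sec:conv} and arbitrary disturbances in Section~\ref{sec:two}. An example and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\textit{Notation}: Throughout, $n\ge2$. Inequalities and absolute values of vectors are taken entrywise, $e_i$ is a coordinate vector, and $\ones=\sum_ie_i$. The function $\sat$ clips each entry to $[-1,1]$. We write $\dz(u)=u-\sat(u)=\dz_+(u)-\dz_-(u)$, where $\dz_\pm\ge0$ are the positive and negative parts. For an index set $S$, the vector $y_S$ equals $y$ on $S$ and zero elsewhere, and $y(S)=\sum_{i\in S}y_i$. A norm is \emph{absolute} if it depends only on $|x|$, and \emph{symmetric} if it is also invariant under permutations. An absolute norm is monotone in $|x|$, its dual $\norm{\cdot}_*$ is absolute, and $\norm{e_i}_*=1/\norm{e_i}$.

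\section{System Description and Problem Formulation}\label{sec:problem}

\subsection{System Description}
A matrix with nonpositive off-diagonal entries is a (nonsingular) M-matrix if and only if $\eta^\top B>0$ for some $\eta>0$. Its inverse is then nonnegative \cite{horn}. We describe the designer's knowledge by a nonempty set $H\subseteq\R^n_{>0}$, and let
\[
\mathcal B_H=\{B:\ B_{ij}\le0\text{ for }i\ne j,\ \ \eta^\top B>0\text{ for some }\eta\in H\}.
\]
Two choices matter most. The set $H=\R^n_{>0}$ gives all M-matrices. The set $H=\{\ones\}$ gives the strictly column diagonally dominant ones, in which opening a valve increases the total supply. The latter is the hydraulic property put forward in \cite{cap}.

\begin{assumption}[Shortage]\label{ass:short}
The disturbance satisfies $w\le B\ones$.
\end{assumption}
The assumption says that the steady state $-B\ones+w$ with all valves closed is nonpositive. Deficits may be arbitrarily large and arbitrarily uneven. A \emph{network} is a pair $(B,w)$ with $B\in\mathcal B_H$. Except in Section~\ref{sec:two}, networks are required to satisfy Assumption~\ref{ass:short}.

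\subsection{Problem Formulation}
Fix an absolute norm. With full knowledge of the network, the best stationary cost is
\[
\OPT(B,w)=\min\{\norm{Bv+w}:\ -\ones\le v\le\ones\}.
\]
A controller may depend on $n$, $H$ and the norm, but not on $(B,w)$. We consider two kinds of guarantee. With $\rho=1$, the first is the kind established in \cite{fair,dec}.

\begin{definition}\label{def:eq}
A controller $\dot\chi=F(\chi,x)$, $u=G(\chi,x)$, of any dimension, has \emph{equilibrium ratio} $\rho$ if, for every network, the closed loop has an equilibrium and every equilibrium satisfies $\norm{x}\le\rho\OPT(B,w)$.
\end{definition}

\begin{definition}\label{def:settle}
A deterministic causal controller with input $x$ has \emph{settling ratio} $\rho$ if the following holds for every network $(B,w)$, every $x(0)$ and every bounded measurable disturbance $w(t)\to w$. The closed loop has a solution on $[0,\infty)$, and along every such solution $\sat(u(t))$ converges and $\lim_{t\to\infty}\norm{x(t)}\le\rho\OPT(B,w)$.
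\end{definition}

Both definitions allow a controller to run experiments and store an estimate of $B$. They do not allow it to rely on a good initialization together with an exactly constant disturbance, in which case $B$ could be identified once and for all. They also exclude probing that never dies out.

\begin{problem}\label{prob}
Find the smallest achievable ratio and a controller that achieves it.
\end{problem}

\subsection{Proposed Feedback Controller}
For each agent $i$ define the closed convex set
\begin{equation}\label{eq:Ci}
\mathcal C_i=\{d\ge0:\ \eta_S^\top d\ge\norm{\eta_S}_*\ \text{ for all }\eta\in H\text{ and all }S\ni i\},
\end{equation}
and let
\begin{equation}\label{eq:rho}
\rho^*=\max_i\ \min_{d\in\mathcal C_i}\norm{d}.
\end{equation}
By the triangle inequality, each $\mathcal C_i$ contains the vector with entries $1/\norm{e_j}$, so the minima are attained. Call a matrix $E$ \emph{admissible} if $Ee_i\in\mathcal C_i$ for all $i$, and put $\rho(E)=\max_i\norm{Ee_i}$. Call it \emph{optimal} if in addition $\rho(E)=\rho^*$. Taking $S=\{i\}$ shows that an admissible matrix has a positive diagonal and that $\rho^*\ge1$.

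With positive diagonal gains $P$ and $R$, the controller is
\begin{equation}\label{eq:ctrl}
\dot z=x+E\dz_+(u)-\dz_-(u),\qquad u=-Px-Rz .
\end{equation}
Column $i$ of $E$ is the pattern of deficits imposed on the network when agent $i$ asks for more than its valve can deliver. As long as no input is below $-1$, the choice $E=\beta\ones\ones^\top$ is the controller of \cite{fair}, and a diagonal $E$ is that of \cite{dec}.

\section{Closed-Loop Equilibria}\label{sec:eq}

\subsection{Existence of an Equilibrium}
Since the lower limits are handled locally in \eqref{eq:ctrl}, the disturbance does not have to affect the agents evenly.

\begin{lemma}\label{lem:exist}
If $E$ is admissible, the closed loop \eqref{eq:plant}, \eqref{eq:ctrl} has an equilibrium for every $B$ and $w$.
\end{lemma}
\begin{proof}
It suffices to find a zero of
\[
\Phi(u)=B\sat(u)+w+E\dz_+(u)-\dz_-(u),
\]
and then to set $x=B\sat(u)+w$ and $z=-R^{-1}(u+Px)$. Let $c_0$ bound $\norm{B\sat(u)+w}_\infty$. Choose $L_1$ with $E_{ii}L_1>c_0$ for all $i$, and then $L_2>c_0+L_1\norm{E\ones}_\infty$. Since $E\ge0$, on the box $[-1-L_2,1+L_1]^n$ we have $\Phi_i>0$ when $u_i=1+L_1$ and $\Phi_i<0$ when $u_i=-1-L_2$. The Poincar\'e--Miranda theorem gives a zero.
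\end{proof}

\subsection{Cost of an Equilibrium}
The next lemma shows that the total windup is a lower bound on the optimal cost. The controller thus holds a certificate of its own performance.

\begin{lemma}\label{lem:cert}
Let $E$ be admissible, let $(B,w)$ be a network, and let $x=Bv+w$ with $|v|\le\ones$. Suppose that
\begin{equation}\label{eq:form}
x=-E\delta+\mu,
\end{equation}
where $\delta\ge0$ is supported on $\{i:v_i=1\}$ and $\mu\ge0$ is supported on $\{i:v_i=-1\}$. Then
\[
\ones^\top\delta\ \le\ \OPT(B,w)\ \le\ \norm{x}\ \le\ \rho(E)\,\ones^\top\delta .
\]
\end{lemma}
\begin{proof}
If $v_i=-1$, Assumption~\ref{ass:short} gives
\[
x_i=\sum_{j\ne i}B_{ij}(v_j+1)+(w-B\ones)_i\le0 .
\]
Together with \eqref{eq:form}, this yields $0\le-x\le E\delta$. Hence $\norm x\le\norm{E\delta}\le\rho(E)\ones^\top\delta$.

The middle inequality is immediate. For the first we may assume $\delta\ne0$. Take any $|v'|\le\ones$, put $x'=Bv'+w$, and define
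\[
S=\{j:\ v_j=1\text{ or }v'_j<v_j\}.
\]
This set contains the support of $\delta$ and is disjoint from that of $\mu$. Choose $\eta\in H$ with $\eta^\top B>0$. For $j\in S$ we have $(\eta_S^\top B)_j\ge(\eta^\top B)_j>0$ and $v'_j\le v_j$. For $j\notin S$ we have $(\eta_S^\top B)_j\le0$ and $v_j'\ge v_j$. Therefore $\eta_S^\top(x'-x)=\eta_S^\top B(v'-v)\le0$, and
\[
\norm{\eta_S}_*\norm{x'}\ \ge\ -\eta_S^\top x'\ \ge\ -\eta_S^\top x\ =\ \sum_{i\in S}\delta_i\,\eta_S^\top Ee_i\ \ge\ \norm{\eta_S}_*\,\ones^\top\delta ,
\]
where the last step is \eqref{eq:Ci}. Dividing by $\norm{\eta_S}_*>0$ completes the proof.
\end{proof}

\section{Optimality}\label{sec:opt}

\subsection{The Best Achievable Ratio}
The proof of Lemma~\ref{lem:cert} rests on one fact: a group of agents cannot gain in total if its members close their valves and the others open theirs. We now show that a stationary observation $(x,v)$ reveals essentially nothing more about the attainable states. The set $S_-$ below is needed only in Section~\ref{sec:two}.

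\begin{lemma}\label{lem:real}
Let $x,\xi\in\R^n$, $|v|\le\ones$ and $\eta\in H$. Let $S_+\supseteq\{i:v_i=1\}$ and $S_-\supseteq\{i:v_i=-1\}$ be disjoint. Assume that $\eta_{S_+}^\top\xi<0$ unless $S_+=\emptyset$, and that $\eta_{S_-}^\top\xi>0$ unless $S_-=\emptyset$. Then there is $B'\in\mathcal B_H$ such that $w'=x-B'v$ satisfies
\[
\OPT(B',w')\le\norm{x+\xi}.
\]
If $S_-=\emptyset$, then $B'$ can be chosen so that also $w'<B'\ones$.
\end{lemma}
\begin{proof}
We construct $B'$ and $|v'|\le\ones$ with $B'(v'-v)=\xi$, using a large parameter $L$. The matrix is block diagonal, with blocks $S_+$, $S_-$ and the remaining singletons. For $j\notin S_+\cup S_-$, put $B'_{jj}=L$ and $v'_j=v_j+\xi_j/L$. Since $|v_j|<1$, this input is feasible for large $L$.

If $S_+\ne\emptyset$, split it into $U=\{j\in S_+:\xi_j<0\}$ and $Z=S_+\setminus U$. By assumption, $s=-\eta_U^\top\xi$ satisfies $s>\eta_Z^\top\xi\ge0$. For $j\in U$ and $l\in Z$ put
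\[
B'_{jj}=L,\qquad B'_{ll}=L^2,\qquad B'_{lj}=-L\xi_l\eta_j/s,\qquad v'_j=v_j+\xi_j/L,\qquad v'_l=v_l ,
\]
with all other entries of the block zero. The inputs are feasible for large $L$, because $v_j>-1$ on $S_+$. Row $j$ of $B'(v'-v)$ equals $\xi_j$, and row $l$ equals $-\xi_l\eta_U^\top\xi/s=\xi_l$. The off-diagonal entries are nonpositive, and
\[
(\eta^\top B')_j=L\eta_j\,(1-\eta_Z^\top\xi/s)>0,\qquad(\eta^\top B')_l=L^2\eta_l>0 .
\]
For the block $S_-$, apply the same construction to $(-v,-\xi)$ and change the sign of the resulting input.

Finally, if $S_-=\emptyset$ then $v+\ones>0$. Every entry of $B'(v+\ones)$ then tends to $+\infty$ with $L$, so $w'-B'\ones=x-B'(v+\ones)<0$ for large $L$.
\end{proof}

Call $(x,v)$ an \emph{outcome} of a controller on $(B,w)$ if it is the value of $(x,\sat(u))$ at an equilibrium as in Definition~\ref{def:eq}, or its limit along a solution as in Definition~\ref{def:settle}, according to which ratio is considered. In both cases $x=Bv+w$, and
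\begin{equation}\label{eq:transfer}
\text{an outcome $(x,v)$ on $(B,w)$ is also an outcome on $(B',\,x-B'v)$.}
\end{equation}
For equilibria, keep the same controller state. For limits, the same trajectory solves the closed loop with matrix $B'$ and disturbance $w(t)+(B-B')\sat(u(t))$, which converges to $x-B'v$.

\begin{theorem}\label{thm:main}
Consider any absolute norm, any $H$, and the networks satisfying Assumption~\ref{ass:short}. If $E$ is optimal, the controller \eqref{eq:ctrl} has equilibrium ratio $\rho^*$. No controller has an equilibrium ratio or a settling ratio smaller than $\rho^*$.
\end{theorem}
\begin{proof}
Equilibria of \eqref{eq:plant}, \eqref{eq:ctrl} exist by Lemma~\ref{lem:exist}. Each satisfies \eqref{eq:form} with $v=\sat(u)$, $\delta=\dz_+(u)$ and $\mu=\dz_-(u)$. Lemma~\ref{lem:cert} gives the first claim.

Now let a controller have ratio $\rho<\infty$ in either sense. Fix $i$ and consider the test network
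\begin{equation}\label{eq:test}
B=LI,\qquad w=-(L+1)e_i .
\end{equation}
Its stationary pairs satisfy $x_i=L(v_i-1)-1\le-1$ and $x_j=Lv_j$ for $j\ne i$, so its optimal cost is $\norm{e_i}$. Let $(x,v)$ be an outcome. Then $|x_j|\le\rho\norm{e_i}/\norm{e_j}$ for all $j$. If $L$ exceeds all these bounds, it follows that $v_i>-1$ and that $|v_j|<1$ for $j\neq i$. Put $d=-x\ne0$.

Take any $\eta\in H$ and $S\ni i$. Choose $y$ with $\norm y=1$ and $\eta_S^\top y=\norm{\eta_S}_*$, and let
\[
\tau>\max\{0,\ \eta_S^\top d/\norm{\eta_S}_*\},\qquad \xi=d-\tau y .
\]
Then $\eta_S^\top\xi<0$. Lemma~\ref{lem:real}, with $S_+=S$ and $S_-=\emptyset$, gives a network $(B',x-B'v)$ that satisfies Assumption~\ref{ass:short} and has optimal cost at most $\norm{x+\xi}=\tau$. By \eqref{eq:transfer}, $\norm d\le\rho\tau$. Letting $\tau$ decrease to its lower bound and using $d\ne0$, we obtain
\[
\norm d\le\rho\,\eta_S^\top d/\norm{\eta_S}_* .
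\]
The vector $d$ does not depend on $\eta$ or $S$. Hence $\rho|d|/\norm d$ lies in $\mathcal C_i$, and its norm is $\rho$. Since $i$ was arbitrary, $\rho\ge\rho^*$.
\end{proof}

\begin{remark}
The lower bound persists if only matrices with $B^{-1}>0$ are allowed, as in \cite{fair}. Subtract $\epsilon\ones\ones^\top$ from the matrix in \eqref{eq:test}, and $\epsilon'\ones\ones^\top$ from $B'$ before defining $w'=x-B'v$. For small $\epsilon$, an outcome of the test network still has $x\ne0$, $v_i>-1$ and $|v_j|<1$. For small $\epsilon'$, the strict inequalities $\eta^\top B'>0$ and $w'<B'\ones$ are preserved, and the cost of $v'$ changes by $O(\epsilon')$. Now let $\epsilon'\to0$.
\end{remark}

\subsection{When Rank-One Coordination Suffices}
A matrix of the form
\begin{equation}\label{eq:rankone}
E=\alpha I+a\ones^\top,\qquad\alpha\ge0,\quad a\ge0,
\end{equation}
requires only the scalar $\ones^\top\dz_+(u)$ to be communicated.

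\begin{theorem}\label{thm:rank}
Let the norm be absolute.
\begin{enumerate}[(i)]
\item If the norm is symmetric and $H$ is invariant under permutations, then some matrix $\alpha I+\beta\ones\ones^\top$ with $\alpha,\beta\ge0$ is optimal.
\item If $H=\R^n_{>0}$, then $a\ones^\top$ with $a_j=1/\norm{e_j}$ is optimal, and $\rho^*=\norm a$.
\item If $H=\{\ones\}$, then some admissible matrix \eqref{eq:rankone} has $\rho(E)\le2\rho^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Averaging a minimizer in $\mathcal C_1$ over the permutations that fix index $1$ gives a minimizer $\alpha e_1+\beta\ones$ with $\beta\ge0$. By symmetry, $\alpha e_j+\beta\ones$ is a minimizer in $\mathcal C_j$ for every $j$. Suppose that $\alpha<0$. Given $\eta\in H$ and $S\neq\emptyset$, let $j$ maximize $\eta_j$ over $S$. Then $\eta_j\ge\eta(S)/n$, so
\[
\norm{\eta_S}_*\le\alpha\eta_j+\beta\eta(S)\le(\beta+\alpha/n)\,\eta(S).
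\]
Thus $(\beta+\alpha/n)\ones$ lies in every $\mathcal C_j$. It is the average of the $n$ minimizers, so its norm is no larger, and we may take $\alpha=0$.

(ii) Take $S=\{1,\dots,n\}$ and let $\eta\to e_j$ in \eqref{eq:Ci}. This shows that $d\ge a$ for every $d\in\mathcal C_i$. We have already seen that $a\in\mathcal C_i$.

(iii) Let $i$ maximize $\norm{e_i}$, let $a$ be a minimizer in $\mathcal C_i$, and put $\alpha=a_i$. For every $j$ and $S\ni j$,
\[
\ones_S^\top(a+\alpha e_j)\ge a(S\cup\{i\})\ge\norm{\ones_{S\cup\{i\}}}_*\ge\norm{\ones_S}_* .
\]
So $E$ is admissible, and $\norm{a+\alpha e_j}\le\norm a+a_i\norm{e_i}\le2\norm a\le2\rho^*$.
\end{proof}

For a symmetric norm, the matrix in (ii) is a multiple of $\ones\ones^\top$. If nothing is known beyond the M-matrix property, the coordination that \cite{fair} designed for the $\infty$-norm is therefore the best worst-case choice even for the 1-norm.

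\subsection{Norms That Can Be Minimized Exactly}

\begin{theorem}\label{thm:exact}
Let the norm be absolute. For $H=\{\ones\}$, we have $\rho^*=1$ if and only if the unit ball is
\begin{equation}\label{eq:ball}
\Big\{x:\ \sum_i\max\{|x_i|-a_i,0\}\le\alpha\Big\}=\{x:|x|\le a\}+\{x:\norm x_1\le\alpha\}
\end{equation}
for some $a\ge0$ and $\alpha\ge0$. For $H=\R^n_{>0}$, we have $\rho^*=1$ if and only if the unit ball is \eqref{eq:ball} with $\alpha=0$. In both cases $\alpha I+a\ones^\top$ is optimal.
\end{theorem}
\begin{proof}
Let $H=\{\ones\}$, $N=\{1,\dots,n\}$ and $f(S)=\norm{\ones_S}_*$. If the unit ball is \eqref{eq:ball}, then $f(S)=a(S)+\alpha$ for $S\ne\emptyset$. Hence $a+\alpha e_i$ lies in $\mathcal C_i$ and in the unit ball, so $\rho^*=1$.

Conversely, let $d^i\in\mathcal C_i$ with $\norm{d^i}\le1$ for each $i$. By duality, $d^i(S)\le f(S)$ for all $S$, and by \eqref{eq:Ci} equality holds when $i\in S$. For $j\ne i$ this gives
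\[
d^i_j=f(N)-f(N\setminus\{j\})=:a_j ,
\]
which does not depend on $i$. Consequently $d^i=a+\alpha e_i$ with $\alpha=f(N)-a(N)$, and $f(S)=a(S)+\alpha$ for $S\ne\emptyset$. For $j\ne i$ we have $a_j=d^i_j\le f(\{j\})=a_j+\alpha$, so $\alpha\ge0$.

Suppose $\norm x\le1$ and let $S=\{i:|x_i|>a_i\}$. Then $\sum_{i\in S}|x_i|\le f(S)\le a(S)+\alpha$, so $x$ belongs to \eqref{eq:ball}. If instead $x$ is any point of \eqref{eq:ball}, then $|x|$ is dominated by a convex combination of the vectors $d^i$, so $\norm x\le1$.

For $H=\R^n_{>0}$, let $a_j=1/\norm{e_j}$. The smallest box containing the unit ball is $\{|x|\le a\}$, and the two coincide exactly when $\norm a=1$. Theorem~\ref{thm:rank}(ii) completes the proof.
\end{proof}

\subsection{The Ratio for Symmetric Norms}
Let $H=\{\ones\}$ and let the norm be symmetric with $\norm{e_1}=1$. Write $\phi(k)=\norm{\ones_S}$ for $|S|=k$. Averaging over permutations of $S$ gives $\norm{\ones_S}_*=k/\phi(k)$, so both $\phi(k)$ and $k/\phi(k)$ are nondecreasing. By Theorem~\ref{thm:rank}(i), formula \eqref{eq:rho} becomes a problem in two variables:
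\begin{equation}\label{eq:twovar}
\rho^*=\min\Big\{\norm{\alpha e_1+\beta\ones}:\ \alpha,\beta\ge0,\ \ \alpha+k\beta\ge\frac{k}{\phi(k)}\ \text{ for }k=1,\dots,n\Big\}.
\end{equation}

\begin{theorem}\label{thm:rates}
Let $H=\{\ones\}$.
\begin{enumerate}[(i)]
\item For a symmetric norm with $\norm{e_1}=1$, and with $m=\lceil\phi(n)\rceil$,
\[
\frac{m}{2\phi(m)}\le\rho^*\le\frac{2m}{\phi(m)} .
\]
In particular, $\rho^*\le2$ for the sum of the $k$ largest deviations, for all $k$ and $n$.
\item For the $p$-norm with fixed $1<p<\infty$ and $q=p/(p-1)$,
\[
\rho^*\sim p^{-1/q}(p-1)^{1/q^2}\,n^{(p-1)/p^2}\qquad(n\to\infty).
\]
\item For the Euclidean norm, $\rho^*\le\sqrt{(1+\sqrt n)/2}$, with equality when $n$ is a perfect square. This value is guaranteed by $E=\frac12\big(n^{1/4}I+n^{-1/4}\ones\ones^\top\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Note that $1\le m\le n$. Take $\alpha=m/\phi(m)$ and $\beta=1/\phi(m)$. Then $k/\phi(k)\le\alpha$ for $k\le m$, and $k/\phi(k)\le k\beta$ for $k\ge m$. The pair is thus feasible in \eqref{eq:twovar}, with cost at most $\alpha+\beta\phi(n)\le2m/\phi(m)$. Conversely, the cost of any feasible pair is at least $\alpha+\beta$ and at least $\beta\phi(n)\ge\beta(m-1)$. Adding these bounds gives $2\rho^*\ge m/\phi(m)$. For the sum of the $k$ largest deviations, $m=\phi(m)=k$.

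(ii) Here $k/\phi(k)=k^{1/q}$. Put
\[
\kappa=n^{1/p}(p-1)^{1/q},\qquad\alpha=\kappa^{1/q}/p,\qquad\beta=\kappa^{-1/p}/q .
\]
The weighted arithmetic--geometric mean inequality gives
\[
\alpha+k\beta=\kappa^{1/q}\Big(\frac1p+\frac1q\,\frac k\kappa\Big)\ge k^{1/q},
\]
so the pair is feasible. Since $\beta/\alpha\to0$ and $n=\kappa^p(p-1)^{1-p}$,
\[
(\rho^*)^p\le(\alpha+\beta)^p+(n-1)\beta^p\sim\frac{\kappa^{p-1}}{p^p}+\frac{(p-1)\kappa^{p-1}}{p^p}=(\kappa/p)^{p-1}.
\]
For the lower bound, $\alpha+k\beta$ is the inner product of $\alpha e_1+\beta\ones$ with the vector $(1,\frac{k-1}{n-1},\dots,\frac{k-1}{n-1})$. H\"older's inequality, applied to an optimal pair, gives
\begin{equation}\label{eq:holder}
(\rho^*)^q\ge\frac{k}{1+(k-1)^q(n-1)^{1-q}},\qquad k=1,\dots,n .
\end{equation}
For large $n$ we may take $k=\lceil\kappa\rceil$, and the denominator then tends to $p$. Hence $\rho^*\sim(\kappa/p)^{1/q}$, as claimed.

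(iii) For $p=2$, the pair above is $\alpha=n^{1/4}/2$, $\beta=n^{-1/4}/2$. Its squared cost is $\alpha^2+2\alpha\beta+n\beta^2=(1+\sqrt n)/2$. If $n=k^2$, the right side of \eqref{eq:holder} equals $(k+1)/2$.
\end{proof}

\begin{remark}
These ratios require communication. Suppose that each agent has its own controller, which sees only its own state. In the test network \eqref{eq:test}, each agent $j\ne i$ faces the same scalar loop as in the network $(LI,0)$, whose optimal cost is zero. A finite ratio therefore forces $x_j=0$. The proof of Theorem~\ref{thm:main} then gives $\rho e_i\in\mathcal C_i$, so $\rho\ge n/\phi(n)$. For the Euclidean norm, the ratio is thus at least $\sqrt n$ without communication. One shared scalar reduces it to order $n^{1/4}$, and further communication brings no improvement.
\end{remark}

\section{Convergence Properties}\label{sec:conv}
We now show that, for matrices of the form \eqref{eq:rankone}, the equilibrium guarantee can be turned into a settling guarantee. The shared signal is passed through a scalar state $\theta$ with an adaptive time constant $\gamma$. With a positive diagonal matrix $K$, let
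\begin{subequations}\label{eq:dyn}
\begin{align}
\dot z&=x+a\theta+K\dz(u),\qquad u=-Px-Rz,\label{eq:dyn1}\\
\gamma\dot\theta&=\sat\big(\max\{\sigma(u)-\alpha\theta,\,-\theta\}\big),\qquad\dot\gamma=|\dot\theta|,\qquad\gamma(0)>0,\label{eq:dyn2}
\end{align}
\end{subequations}
where
\[
\sigma(u)=\max_{S\ne\emptyset}\sum_{i\in S}K_{ii}(u_i-1).
\]
If some $u_i\ge1$, then $\sigma(u)=\ones^\top K\dz_+(u)$. Otherwise $\sigma(u)=\max_iK_{ii}(u_i-1)<0$. Only $\theta$ is sent back to the agents.

Step 1 below uses the coordinates and tuning rules of \cite{dec,cap}, and a small modification of the weighted 1-norm Lyapunov function of \cite{cap}. Lowering an integrator gain adaptively is a known device from low-gain control; see \cite{logemann}.

\begin{theorem}\label{thm:conv}
Let $a\ge0$ and $\alpha\ge0$ satisfy $a+\alpha\ones>0$, and let $R_{ii}\le P_{ii}$ and $P_{ii}K_{ii}\le1$ for all $i$. For every M-matrix $B$, every bounded measurable $w(t)\to w$ and every initial state, the variables $(x,z,\theta)$ of \eqref{eq:plant}, \eqref{eq:dyn} converge to a limit that is independent of the initial state. If $E=\alpha I+a\ones^\top$ is admissible, then \eqref{eq:dyn} has settling ratio $\rho(E)$ on the networks satisfying Assumption~\ref{ass:short}.
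\end{theorem}
\begin{proof}
Solutions exist on $[0,\infty)$, because $\gamma\ge\gamma(0)$ and the vector field is locally Lipschitz with linear growth in that region.

\emph{Step 1: the loop with $\theta$ frozen is contracting.} Let $\zeta=-Rz$ and $C=RP^{-1}$, so that $x=P^{-1}(\zeta-u)$. In the coordinates $y=(\zeta,u)$,
\begin{align*}
\dot\zeta&=-C(\zeta-u)-R\big(a\theta+K\dz(u)\big),\\
\dot u&=(I-C)(\zeta-u)-P\big(B\sat(u)+w(t)\big)-R\big(a\theta+K\dz(u)\big).
\end{align*}
For any $u,u'$ there is a diagonal matrix $0\le\Sigma\le I$ with $\sat(u)-\sat(u')=\Sigma(u-u')$. The difference of the right-hand sides at $y$ and $y'$ is then $J(y-y')$, where
\[
J=\begin{bmatrix}-C&C-RK(I-\Sigma)\\ I-C&-(I-C)-PB\Sigma-RK(I-\Sigma)\end{bmatrix}.
\]
By the tuning rules, the off-diagonal entries of $J$ are nonnegative. Choose $\eta>0$ with $\eta^\top B>0$, and put
\[
\pi_i=\frac{\eta_i}{P_{ii}},\qquad
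\nu=\tfrac12\min_i\min\{(\eta^\top B)_i,\ \pi_iR_{ii}K_{ii}\},\qquad
\omega_i=\frac{\pi_i(1-C_{ii})+\nu}{C_{ii}} .
\]
The entry of $(\omega^\top,\pi^\top)J$ corresponding to $\zeta_i$ equals $-\nu$. The entry corresponding to $u_i$ is at most
\[
\nu-\Sigma_{ii}(\eta^\top B)_i-(1-\Sigma_{ii})\pi_iR_{ii}K_{ii}\le-\nu .
\]
Hence, for the norm $V(y)=\omega^\top|\zeta|+\pi^\top|u|$, the logarithmic norm of $J$ is at most some $-\lambda<0$, uniformly in $\Sigma$. For constant $\theta$ and the constant disturbance $w$, the system is therefore a contraction and has a unique equilibrium $\bar y(\theta)=(\bar\zeta(\theta),\bar u(\theta))$. Since $V(Jy)\ge\lambda V(y)$ and $\theta$ enters affinely, $\bar y$ is globally Lipschitz.

\emph{Step 2: the state tracks $\bar y(\theta)$.} Let $W(t)=V\big(y(t)-\bar y(\theta(t))\big)$. By Step 1 there is a constant $c_1$ such that, almost everywhere,
\[
\dot W\le-\lambda W+c_1\big(|\dot\theta|+\norm{w(t)-w}_1\big).
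\]
If $\gamma$ is bounded, then $|\dot\theta|=\dot\gamma$ is integrable. If $\gamma$ is unbounded, then $|\dot\theta|\le1/\gamma\to0$. In both cases $W(t)\to0$.

\emph{Step 3: $\theta$ converges.} The frozen equilibrium satisfies
\begin{equation}\label{eq:frozen}
B\sat(\bar u)+K\dz(\bar u)+w+a\theta=0 .
\end{equation}
For two values $\theta>\theta'$ this gives $A\big(\bar u(\theta)-\bar u(\theta')\big)=-a(\theta-\theta')$, where $A=B\Sigma+K(I-\Sigma)$. The matrix $A$ has nonpositive off-diagonal entries and $\eta^\top A>0$, so $A^{-1}\ge0$. Thus $\bar u$ is nonincreasing, and each of its entries is strictly decreasing if $a>0$. Since $\alpha>0$ or $a>0$, the continuous function
\[
g(\theta)=\max\{\sigma(\bar u(\theta))-\alpha\theta,\,-\theta\}
\]
is strictly decreasing. We have $g(0)\ge0$, and $g(\theta)<0$ for large $\theta$. The latter is clear if $\alpha>0$, and if $a>0$ it holds because \eqref{eq:frozen} forces every $\bar u_i(\theta)\to-\infty$. So $g$ has a unique zero $\theta^0\ge0$.

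By Step 2 and the Lipschitz continuity of $\sigma$, we have $\gamma\dot\theta=\sat(g(\theta))+o(1)$ as $t\to\infty$. Given $\epsilon>0$, there is therefore $c_2>0$ such that, for all large $t$,
\[
\frac{d}{dt}|\theta-\theta^0|\le-\frac{c_2}{\gamma}\qquad\text{whenever }|\theta-\theta^0|\ge\epsilon .
\]
Moreover $\frac{d}{dt}\gamma^2\le2$, so $\int_0^\infty dt/\gamma=\infty$. It follows that $|\theta-\theta^0|\le\epsilon$ from some time on. Hence $\theta\to\theta^0$ and $y\to\bar y(\theta^0)$.

\emph{Step 4: the cost of the limit.} With $u^0=\bar u(\theta^0)$, the limit state is
\[
x^0=-a\theta^0-K\dz_+(u^0)+K\dz_-(u^0).
\]
We claim that there is $\delta\ge0$, supported on $\{i:u_i^0\ge1\}$, with $\ones^\top\delta=\theta^0$ and $\alpha\delta=K\dz_+(u^0)$. If $\theta^0=0$, then $\sigma(u^0)\le0$, so $\dz_+(u^0)=0$ and $\delta=0$ works. If $\theta^0>0$, then $\sigma(u^0)=\alpha\theta^0\ge0$. Some $u^0_i$ is then at least $1$, and $\ones^\top K\dz_+(u^0)=\alpha\theta^0$. Take $\delta=K\dz_+(u^0)/\alpha$ if $\alpha>0$, and $\delta=\theta^0e_i$ if $\alpha=0$. In all cases $x^0=-E\delta+K\dz_-(u^0)$, and Lemma~\ref{lem:cert} applies.
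\end{proof}

Together with Theorems~\ref{thm:main}--\ref{thm:exact}, this shows that the best settling ratio under shortage is exactly $\rho^*$ in three cases: symmetric norms with permutation-invariant $H$, all absolute norms with $H=\R^n_{>0}$, and the norms \eqref{eq:ball} with $H=\{\ones\}$. For any other absolute norm with $H=\{\ones\}$, it lies between $\rho^*$ and $2\rho^*$. The theorem gives no convergence rate and does not assert that $\gamma$ stays bounded.

\section{Disturbances of Both Signs}\label{sec:two}
Without Assumption~\ref{ass:short}, one agent can be too cold with its valve open while another is too warm with its valve closed. The controller then cannot tell which of the two a third agent is able to help. This removes almost all of the worst-case benefit of coordination.

\begin{theorem}\label{thm:two}
Let $H=\{\ones\}$, let the norm be symmetric with $\norm{e_1}=1$, and allow all $w\in\R^n$. Every equilibrium ratio and every settling ratio is at least $\lfloor n/2\rfloor/\phi(n)$. The decentralized controller given by \eqref{eq:dyn1} with $a=0$, tuned as in Theorem~\ref{thm:conv}, has equilibrium and settling ratio $n/\phi(n)$.
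\end{theorem}
\begin{proof}
By Theorem~\ref{thm:conv} with $a=0$ and $\alpha=1$, the decentralized loop converges to its unique equilibrium $x^0$. By \cite[Theorem~3]{dec}, when $B$ is a strictly column diagonally dominant M-matrix, this equilibrium minimizes $\norm{x'}_1$ over all $x'=Bv'+w$ with $|v'|\le\ones$. For each such $x'$,
\[
\norm{x^0}\le\norm{x^0}_1\le\norm{x'}_1\le\norm{\ones}_*\norm{x'}=\frac{n}{\phi(n)}\norm{x'} .
\]

For the lower bound, let a controller have ratio $\rho<\infty$. Put $m=\lfloor n/2\rfloor$ and $N=\{1,\dots,2m\}$, and take $0<\epsilon<1$ and $L>\max\{1,2\rho\}$. Let $w=e_2-e_1$, and let the nonzero entries of $B$ be
\[
B_{11}=B_{22}=\epsilon,\qquad B_{jj}=L\quad(j\ge3),\qquad B_{1j}=B_{2j}=-\frac{L-\epsilon}2\quad(3\le j\le2m).
\]
The columns indexed by $N$ sum to $\epsilon$, and $B\in\mathcal B_H$. The input $v=0$ shows that $\OPT(B,w)\le2$. Any outcome $(x,v)$ therefore has $L|v_j|=|x_j|\le2\rho$, and so $|v_j|<1$, for $j\ge3$. It also satisfies
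\begin{equation}\label{eq:balance}
|x(N)|\le n\epsilon,\qquad|x_2-x_1-2|\le2\epsilon,
\end{equation}
and in particular $\norm x\ge1-\epsilon$.

Let $\tau=1+(n+1)\epsilon$. We partition $N$ into $S_+$ and $S_-$ so that Lemma~\ref{lem:real} applies with
\[
\xi=\frac\tau m\big(\ones_{S_-}-\ones_{S_+}\big)-x .
\]
If $v_1=v_2=1$, take $S_+=N$, which gives $\xi(S_+)=-2\tau-x(N)<0$. If $v_1=v_2=-1$, take $S_-=N$ in the same way. Otherwise write $\{1,2\}=\{i,j\}$ with $v_i\ge v_j$, so that $v_i>-1$ and $v_j<1$. Let $S_+$ consist of $i$ and the $m-1$ agents of $\{3,\dots,2m\}$ with the largest states, and let $S_-=N\setminus S_+$. Then
\[
x(S_+)-x(S_-)\ge x_i-x_j\ge-2-2\epsilon .
\]
With \eqref{eq:balance}, this gives $x(S_+)>-\tau$ and $x(S_-)<\tau$. That is, $\xi(S_+)<0<\xi(S_-)$.

In each case, Lemma~\ref{lem:real} and \eqref{eq:transfer} yield $1-\epsilon\le\rho\norm{x+\xi}\le\rho\tau\phi(n)/m$. Letting $\epsilon\to0$ completes the proof.
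\end{proof}

For the $\infty$-norm, the best ratio is thus $1$ under shortage and at least $\lfloor n/2\rfloor$ for arbitrary disturbances. For $n\ge4$, some restriction on $w$, such as the one in \cite{fair} or Assumption~\ref{ass:short}, is needed by every controller that is to be exactly fair in the sense of Definition~\ref{def:eq} or~\ref{def:settle}.

\section{Numerical Example}\label{sec:ex}
Take $n=256$ and the Euclidean norm. Consider networks in which agent $1$ lacks one unit of resource and only agents $2,\dots,k$ can help it. Specifically, let $w=-(L^2+1)e_1$ with $L\ge n$, and let the nonzero entries of $B$ be
\[
B_{11}=L^2,\qquad B_{jj}=L\quad(j\ge2),\qquad B_{1j}=-(1-\epsilon)L\quad(2\le j\le k).
\]
As $\epsilon\to0$, the optimal cost tends to $1/\sqrt k$. With $E=\alpha I+\beta\ones\ones^\top$ there is an equilibrium at which only agent $1$ saturates, and its state tends to $-(\alpha e_1+\beta\ones)/(\alpha+k\beta)$. The limiting ratio is therefore
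\[
\frac{\sqrt{k\,(\alpha^2+2\alpha\beta+n\beta^2)}}{\alpha+k\beta},
\]
which takes the following values.
\begin{center}
\begin{tabular}{lccc}
\hline
Anti-windup matrix & $k=1$ & $k=16$ & $k=256$\\
\hline
$I$, as in \cite{dec} & $1$ & $4$ & $16$\\
$\ones\ones^\top$, as in \cite{fair} & $16$ & $4$ & $1$\\
$2I+\frac18\ones\ones^\top$, from Theorem~\ref{thm:rates} & $1.37$ & $2.92$ & $1.37$\\
\hline
\end{tabular}
\end{center}
Each known design is optimal at one extreme and loses a factor $16$ at the other. The mixed design never loses more than $\sqrt{8.5}\approx2.92$ on any column diagonally dominant network under shortage, and by Theorem~\ref{thm:main} no controller has a smaller equilibrium or settling ratio.

\section{Conclusion}\label{sec:concl}
For networks under shortage, we have determined the best equilibrium guarantee available without a model, for every absolute norm, and shown that static anti-windup attains it. The $\infty$-norm of \cite{fair} and the 1-norm of \cite{dec} belong to a single family, which on column diagonally dominant networks contains every absolute norm that can be minimized exactly. For symmetric norms on these networks, the best design mixes local and rank-one anti-windup in a proportion given by \eqref{eq:twovar}, and it has a globally convergent implementation.

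It remains open whether the best settling ratio equals $\rho^*$ for every absolute norm and every $H$. Our lower bounds also use networks with widely differing gains, so known bounds on the entries of $B$ may permit smaller ratios.

\begin{thebibliography}{99}
\bibitem{fair} F.~Agner, P.~Kergus, A.~Rantzer, S.~Tarbouriech, and L.~Zaccarian, ``Anti-windup coordination strategy around a fair equilibrium in resource sharing networks,'' \emph{IEEE Control Systems Letters}, 2023. arXiv:2304.00915.
\bibitem{dec} F.~Agner, J.~Hansson, P.~Kergus, A.~Rantzer, S.~Tarbouriech, and L.~Zaccarian, ``Decentralized PI-control and anti-windup in resource sharing networks,'' arXiv:2311.00433, 2023.
\bibitem{cap} F.~Agner and A.~Rantzer, ``On PI-control in capacity-limited networks,'' arXiv:2411.14077, 2024.
\bibitem{bauso} D.~Bauso, F.~Blanchini, L.~Giarr\'e, and R.~Pesenti, ``The linear saturated decentralized strategy for constrained flow control is asymptotically optimal,'' \emph{Automatica}, vol.~49, no.~7, pp.~2206--2212, 2013.
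\bibitem{langbort} C.~Langbort and J.-C.~Delvenne, ``Distributed design methods for linear quadratic control and their limitations,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, 2010.
\bibitem{farokhi} F.~Farokhi, C.~Langbort, and K.~H.~Johansson, ``Optimal structured static state-feedback control design with limited model information for fully-actuated systems,'' \emph{Automatica}, vol.~49, 2013. arXiv:1112.3839.
\bibitem{oss} L.~S.~P.~Lawrence, J.~W.~Simpson-Porco, and E.~Mallada, ``Linear-convex optimal steady-state control,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, 2021.
\bibitem{krstic} M.~Krsti\'c and H.-H.~Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol.~36, 2000.
\bibitem{he} Z.~He, S.~Bolognani, J.~He, F.~D\"orfler, and X.~Guan, ``Model-free nonlinear feedback optimization,'' \emph{IEEE Transactions on Automatic Control}, vol.~69, 2024.
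\bibitem{horn} R.~A.~Horn and C.~R.~Johnson, \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem{logemann} H.~Logemann and S.~Townley, ``Low-gain control of uncertain regular linear systems,'' \emph{SIAM Journal on Control and Optimization}, vol.~35, 1997.
\end{thebibliography}

\end{document}
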